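\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb}

\def\nec{\Box}
\def\pos{\Diamond}
\def\Next{\mathord{\bigcirc}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\TT}{\mathbf{T}}
\newcommand{\tuple}[1]{\langle #1 \rangle}
\newcommand{\TSM}{\mathit{TSM}}
\newcommand{\Here}{\mathit{Here}}
\newcommand{\There}{\mathit{There}}
\newcommand{\Sel}{\mathit{Sel}}
\newcommand{\init}{\mathit{init}}
\def\qed{~\hfill$\boxtimes$}
\newenvironment{proofof}[1]{\par\vspace{10pt}\noindent{\bf Proof of~#1.}}{\qed\par\vspace{6pt}}
\newenvironment{proof}{\par\noindent{\bf Proof.}}{\qed\par\vspace{6pt}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{Monodic Temporal Logic Programs with Unsafe Variables}
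\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study temporal logic programs whose variables need not be safe, so that they cannot in general be replaced by their grounding. We work in \emph{Temporal Equilibrium Logic} (TEL) with \emph{monodic} programs: function-free, equality-free, universally quantified rules in which each conjunct of the body and each disjunct of the head is a quantifier-free temporal formula with at most one variable. We show that their temporal stable models correspond to the \emph{covers} of an $\omega$-regular relation, and that every such covering problem is expressed by a program. It follows that the existence of a temporal stable model over some domain is decidable and 3EXPSPACE-complete, although the domain may have to be as large as the continuum. Over finite domains, and over a countably infinite domain, the same problem is undecidable and $\Sigma^0_1$-complete. \emph{Domain independence}, that is, invariance under the addition of finitely many constants, is $\Pi^0_1$-complete. Undecidability already holds with one variable, predicates of arity at most one, and only two rules that are not \emph{splittable}. For monodic programs that are entirely splittable, all these problems are decidable.
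\end{abstract}

\section{Introduction}

\emph{Temporal Equilibrium Logic} (TEL)~\cite{ACPV08,survey} gives a stable model semantics to the formulas of Linear-time Temporal Logic (LTL), and is the logical basis of temporal Answer Set Programming (ASP). The propositional case is well understood. The temporal stable models of a formula form an effectively $\omega$-regular language~\cite{CD11}, and deciding whether there is one is EXPSPACE-complete~\cite{BP15}. Aguado, Cabalar, Di\'eguez, P\'erez and Vidal~\cite{ACDPV17} defined first-order TEL over arbitrary domains. They proved that \emph{safe} splittable programs are \emph{domain independent}, so that each of them can be replaced by its propositional grounding.

That result leaves open what can be done when the domain matters. This happens whenever a program describes an unspecified population of cars, processes or agents. We would like to know whether such a program has a temporal stable model for some population, how many objects this takes, and whether a given grounding already tells the whole story. Neighbouring formalisms offer partial guidance. Without time, safety has been extended to general formulas~\cite{LLP08,CPV09}, and ASP over open domains is undecidable in general but decidable for guarded programs~\cite{HNV08}. Without stable models, first-order LTL has decidable \emph{monodic} fragments, in which temporal operators apply only to formulas with at most one free variable. The equality-free monadic monodic fragment is decidable over both arbitrary and finite domains~\cite{HWZ00}, and is EXPSPACE-complete over the former~\cite{HKKWZ03}. These results do not cover TEL, whose minimality condition quantifies over the entire histories of all objects at once. To our knowledge, the decision problem for first-order TEL beyond grounding has not been studied.

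In this paper we solve it for \emph{monodic programs}. Their rules are universally quantified, function-free and equality-free, and each conjunct of a body or disjunct of a head has at most one variable. Negation, disjunction and temporal operators are unrestricted, and no safety condition is imposed. The results are the following.

\begin{center}
\begin{tabular}{lll}
\hline
Problem & Monodic programs & Monodic and splittable\\
\hline
Stable model over some domain & 3EXPSPACE-complete & decidable\\
\quad over a countably infinite domain & $\Sigma^0_1$-complete & decidable\\
\quad over some finite domain & $\Sigma^0_1$-complete & decidable\\
Domain independence & $\Pi^0_1$-complete & decidable\\
\hline
\end{tabular}
\end{center}

\noindent Thus first-order TEL has a decidable fragment that contains all of propositional TEL and admits unsafe variables. Grounding cannot decide this fragment: some programs have only uncountable stable models, and when a finite one exists there is no computable bound on its size. Decidability is lost if we add inequality, temporal formulas with two variables, or existential quantifiers in rule heads.

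All of this rests on a correspondence between monodic programs and a covering problem for $\omega$-regular relations. The main technical steps are this correspondence, a compactness theorem for countable covers, and a reduction of the halting problem to the existence of finite or countable covers.

\section{A motivating example}\label{sec:motiv}

We begin with a variant of the driving scenario in~\cite{ACDPV17}.

\begin{example}\label{ex:fleet}
A road map is given, but the fleet of cars is not. At each step, each car stays where it is or moves to an adjacent city. Every city must be served at all times.\qed
\end{example}

Writing $\mathit{At}_a(x)$ for ``car $x$ is at city $a$,'' and letting $b$ range over $a$ and its neighbours, we can use the rules
\begin{align*}
&\textstyle\bigvee_a \mathit{At}_a(x), &&\textstyle\nec\big(\mathit{At}_a(x)\to\bigvee_b\Next \mathit{At}_b(x)\big),\\
&\nec(\mathit{At}_a(x)\to \mathit{served}_a), &&\nec(\neg\mathit{served}_a\to\bot).
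\end{align*}
The first rule is unsafe, since $x$ does not occur in a positive body. Minimality places each car in exactly one city, so there is a temporal stable model exactly when there are at least as many cars as cities. Here a few fresh constants are enough, and one might hope that some computable number of them always is. The next program shows how badly this can fail.

\begin{example}\label{ex:cont}
At each step, each car turns left or right:
\begin{gather*}
\nec(\mathit{Left}(x)\vee \mathit{Right}(x)),\qquad \nec(l\vee r),\\
\nec\big((l\wedge \mathit{Left}(x))\vee(r\wedge \mathit{Right}(x))\big)\to w,\\
w\to\nec(l\wedge r),\qquad \neg w\to\bot .
\end{gather*}
\end{example}

In a temporal stable model, each car follows one route in $\{l,r\}^\omega$, the atom $w$ holds initially, and $l$ and $r$ always hold. A smaller interpretation can omit $w$ exactly when it can use $l$ and $r$ to spell out a route that no car follows. So the program has a temporal stable model if and only if there are at least $2^{\aleph_0}$ cars. The example combines the saturation technique of~\cite{EG95} with the device that forces uncountable models in HyperQPTL~\cite{RZ24}.

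In this example, an attempt to refute stability poses a challenge, and some object must answer it. We will see that stability has this form for every monodic program.

\section{Monodic programs in Temporal Equilibrium Logic}\label{sec:tel}

We use the logic of~\cite{ACDPV17}, with unique names. A language has finitely many predicates, a finite set $C$ of constants, and no function symbols. Formulas are built from atoms with $\bot,\wedge,\vee,\to$, the temporal operators $\Next,\nec,\pos$ and the quantifiers. We write $\neg F$ for $F\to\bot$. A \emph{domain} is a non-empty set $D=C\cup U$, where the elements of $U$ are not in $C$ and are called \emph{anonymous}. Each constant denotes itself.

An \emph{interpretation} over $D$ is a sequence $\TT=(T_i)_{i\ge0}$ of sets of ground atoms over $D$. For sequences of sets, $\le$ is pointwise inclusion and $<$ is its strict version. For $\HH\le\TT$, satisfaction at time $i$ is defined by:
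\begin{itemize}
\item $\tuple{\HH,\TT},i\models A$ iff $A\in H_i$, for an atom $A$;
\item $\tuple{\HH,\TT},i\models F\to G$ iff, for both $\mathbf W=\HH$ and $\mathbf W=\TT$, $\tuple{\mathbf W,\TT},i\models F$ implies $\tuple{\mathbf W,\TT},i\models G$;
\item the usual clauses of first-order LTL for the other operators, with quantifiers ranging over $D$.
\end{itemize}
Satisfaction in $\tuple{\TT,\TT}$ is LTL satisfaction in $\TT$. A formula true in $\tuple{\HH,\TT}$ is also true in $\TT$ (\emph{persistence}). A \emph{model} of a set $\Pi$ of sentences satisfies all of them at time $0$. We call $\TT$ a \emph{temporal stable model} of $\Pi$, or just \emph{stable}, if it is a model of $\Pi$ and no $\tuple{\HH,\TT}$ with $\HH<\TT$ is a model of $\Pi$. The set of these over $D$ is written $\TSM_D(\Pi)$.

\begin{definition}[Monodic program]
A \emph{component} is a formula without quantifiers or equality in which at most one variable occurs. A \emph{monodic rule} is the universal closure of $r$ or of $\nec r$, where $r$ is
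\[
F_1\wedge\dots\wedge F_m\ \to\ G_1\vee\dots\vee G_n\qquad(m,n\ge0)
\]
and all $F_i$ and $G_j$ are components. A \emph{monodic program} is a finite set of monodic rules.\qed
\end{definition}

Different components of a rule may use different variables, and predicates may have any arity. We omit empty bodies. Every propositional temporal formula is a monodic rule, and so are all the rules in Section~\ref{sec:motiv}.

A rule is \emph{splittable}~\cite{ACPV11,ACDPV17} if it has one of the forms
\begin{gather}
B\wedge N\to G, \label{f:s0}\\
B\wedge\Next B'\wedge N\wedge\Next N'\to\Next G, \label{f:s1}\\
\nec(B\wedge\Next B'\wedge N\wedge\Next N'\to\Next G), \label{f:s2}
\end{gather}
with $B,B'$ conjunctions of atoms, $N,N'$ conjunctions of negated atoms, and $G$ a disjunction of atoms, all possibly empty. A rule $\nec(B\wedge N\to G)$ abbreviates one of form~\eqref{f:s0} together with one of form~\eqref{f:s2}. We distribute $\Next$ over $\wedge$ and $\vee$ freely. So an equality-free splittable rule is monodic when each atom has at most one variable.

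A monodic program is \emph{normal} if each head is $\bot$ or an atom preceded by zero or more $\Next$, and each body component is either implication-free or of the form $\neg F$.

\begin{definition}[Domain independence]
Let $C\neq\emptyset$. A program $\Pi$ is \emph{domain independent} if $\TSM_{C\cup U}(\Pi)=\TSM_C(\Pi)$ for all finite $U$. It is \emph{absolutely domain independent} if this holds for all $U$.\qed
\end{definition}

For finite $D$, the set $\TSM_D(\Pi)$ consists of the temporal stable models of the grounding of $\Pi$ over $D$. So domain independence says that grounding with additional constants changes nothing.

We rely on four known results. Quantified propositional LTL (QPTL) extends LTL with quantifiers over the truth values of an atom along time. We read a block of such quantifiers as a quantifier over infinite words, and a tuple of infinite words as one word over the product alphabet.
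\begin{itemize}
\item[(K1)] The $\omega$-regular relations include those defined in LTL and are effectively closed under Boolean operations and projection. Their emptiness is decidable, and a non-empty one contains an ultimately periodic word. For each $\omega$-regular $L\subseteq\Sigma^\omega$ there is a morphism $\mu$ from $\Sigma^+$ to a finite semigroup such that whether $u_0u_1\cdots\in L$ depends only on the sequence $\mu(u_0),\mu(u_1),\dots$ \cite{Buc62,SVW87}.
\item[(K2)] Truth of closed QPTL formulas $\exists z\,\forall k\,\exists s\,\forall v\ \psi$, with four blocks of quantifiers and $\psi$ in LTL, is 3EXPSPACE-complete~\cite{SVW87}.\footnote{It does not matter whether $\psi$ may use ``until,'' which can be eliminated with fresh atoms in the last block.}
\item[(K3)] The temporal stable models of a propositional formula form an effectively $\omega$-regular language, whose non-emptiness is in EXPSPACE~\cite{CD11}.
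\item[(K4)] It is decidable whether a one-variable, equality-free sentence of first-order LTL has a model with a finite domain~\cite{HWZ00}.
\end{itemize}

\section{Stable models as covers}\label{sec:covers}

\begin{definition}[Cover]
A \emph{covering system} is an $\omega$-regular relation $R\subseteq Z^\omega\times K^\omega\times S^\omega$ over finite non-empty alphabets. Fix a \emph{parameter} $z\in Z^\omega$. A \emph{trace} $s\in S^\omega$ \emph{answers} a \emph{challenge} $k\in K^\omega$ if $(z,k,s)\in R$. A trace is \emph{useful} if it answers some challenge. A set $X\subseteq S^\omega$ is a \emph{cover for $z$} if every challenge is answered by some trace in $X$. A \emph{cover of $R$} is a cover for some $z$.\qed
\end{definition}

A \emph{presentation} of $R$ is a QPTL formula $\forall v\,\psi(z,k,s,v)$ that defines it, where $\psi$ is in LTL and letters are coded by sets of atoms. Every covering system has one: it suffices to say that no $v$ codes an accepting run of a B\"uchi automaton for the complement.

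Fix a monodic program $\Pi$. Its \emph{local atoms} are its non-ground atoms, with the variable renamed to $x$. Its \emph{global atoms} are its ground atoms, together with all $A(c)$ for $A(x)$ local and $c\in C$. The atoms $A(d)$, for $A(x)$ local and $d\in U$, are pairwise distinct and are not global. Any other ground atom occurs in no instance of a rule. It is therefore false in every stable model, and we disregard it. An interpretation can then be written
\[
\TT=(g,(s_d)_{d\in U}),
\]
where $g$ is a sequence of sets of global atoms and $s_d$, the \emph{trace of $d$}, is a sequence of sets of local atoms.

\begin{theorem}[Covering theorem]\label{th:cover}
\mbox{}
\begin{itemize}
\item[\rm(i)] From a monodic program $\Pi$ one can compute, in polynomial time, a presentation of a covering system $R_\Pi$ whose parameters are pairs $(g,a)$ and which has the following property. For $U\ne\emptyset$, the interpretation $(g,(s_d)_{d\in U})$ is a temporal stable model of $\Pi$ iff, for some $a$, the set $\{s_d\mid d\in U\}$ is a cover for $(g,a)$ consisting of useful traces.
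\item[\rm(ii)] From a presentation of a covering system $R$ one can compute, in polynomial time, a monodic program that has a temporal stable model over $D$ iff $R$ has a cover of cardinality at most $|D|$. The program has one variable, no constants, and predicates of arity at most one.
\end{itemize}
\end{theorem}

A cover is never empty, its useless traces can be discarded, and several elements may share a trace. As there are at most $2^{\aleph_0}$ traces, part~(i) gives the following.

\begin{corollary}\label{cor:size}
Let $\Pi$ be monodic and $U\neq\emptyset$. Whether $(g,(s_d)_{d\in U})$ is stable depends only on $g$ and on the set $\{s_d\mid d\in U\}$. Moreover, $\Pi$ has a temporal stable model over $C\cup U$ iff $R_\Pi$ has a cover of cardinality at most $|U|$. In particular, $2^{\aleph_0}$ anonymous elements always suffice.\qed
\end{corollary}

By Example~\ref{ex:cont}, this bound cannot be lowered.

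\section{Arbitrary domains}\label{sec:open}

If the size of the domain is unrestricted, we may use all useful traces at once. The quantification over covers then disappears.

\begin{theorem}[Decidability]\label{th:open}
Deciding whether a monodic program has a temporal stable model over some domain is 3EXPSPACE-complete. Hardness holds with one variable, no constants, and predicates of arity at most one.
\end{theorem}

The same method verifies temporal properties for all populations at once.

\begin{corollary}\label{cor:query}
For monodic programs $\Pi$:
\begin{itemize}
\item[\rm(i)] Deciding whether a one-variable, equality-free sentence of first-order LTL holds in all temporal stable models of $\Pi$, over all domains, is 3EXPSPACE-complete.
\item[\rm(ii)] Absolute domain independence is decidable.
\end{itemize}
\end{corollary}

The restrictions on equality, variables and quantifiers in the definition of a component are all needed. The next proposition adapts the counting argument of~\cite{DFL02}. Its case~(c) is peculiar to stable models, since that sentence is harmless in one-variable LTL.

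\begin{proposition}\label{prop:sharp}
The existence of a temporal stable model over some domain is undecidable for monodic programs extended with (the universal closure of) any one of the following:
\begin{itemize}
\item[\rm(a)] $\nec(\Sel(x)\wedge\Sel(y)\wedge x\ne y\to\bot)$, with $\neq$ read as distinctness;
\item[\rm(b)] $\pos(\Sel(x)\wedge\Sel(y))\wedge\pos(\Sel(x)\wedge\neg\Sel(y))\to\bot$;
\item[\rm(c)] $\nec\exists x\,\Sel(x)$.
\end{itemize}
\end{proposition}

\section{Finite domains, countable domains and domain independence}\label{sec:small}

Finite domains are the ones that a grounder can produce. A countably infinite domain is the Herbrand universe of a language with infinitely many constants. Over such a domain, the definition of stability only gives a $\Sigma^1_2$ upper bound for the existence of a stable model. The next theorem brings this down to $\Sigma^0_1$. Write $s\approx s'$ if $s$ and $s'$ differ in finitely many positions.

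\begin{theorem}[Compactness]\label{th:compact}
Let $X$ be a countable cover for $z$ in a covering system. Then there are $s_1,\dots,s_n\in X$ such that $\{s\mid s\approx s_m\text{ for some }m\le n\}$ is a cover for $z$.
\end{theorem}

The proof uses Ramsey's theorem in the manner of B\"uchi. The relation $\approx$ plays a similar role in~\cite{KRB08}, where it is used to characterise countability of sets defined by automata. Here $X$ is not assumed to be definable.

\begin{corollary}\label{cor:periodic}
If a monodic program has a temporal stable model over a countably infinite domain, then it has one over that domain in which $g$ and all the traces $s_d$ are ultimately periodic, with a common period. The set of such programs is recursively enumerable.
\end{corollary}

In contrast with Theorem~\ref{th:open}, and with (K4), this cannot be improved to decidability.

\begin{theorem}[Undecidability]\label{th:undec}
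From a deterministic Turing machine $M$ one can compute a monodic program $\Pi_M$ such that:
\begin{itemize}
\item[\rm(i)] if $M$ halts on the empty tape, then for some integer $n$ the program $\Pi_M$ has a temporal stable model over every domain with at least $n$ elements;
\item[\rm(ii)] otherwise, $\Pi_M$ has no temporal stable model over any finite or countable domain.
\end{itemize}
The program has one variable, no constants and predicates of arity at most one. All but two of its rules are splittable.
\end{theorem}

The difficulty is that a superset of a cover is again a cover. The usual simulations of machines need a condition such as ``only one object moves,'' and this is not available. Instead, we give each object one bit, which the challenge tries to switch off. By linear algebra over the two-element field, it succeeds unless the objects satisfy a linear dependency, and such a dependency amounts to a halting computation. Length-preserving configuration graphs and a parity invariant are also used in~\cite{BFM26}, for the different problem of colouring automatic graphs.

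\begin{corollary}\label{cor:complete}
For monodic programs, the existence of a temporal stable model over some finite domain is $\Sigma^0_1$-complete, and so is its existence over a countably infinite domain. Domain independence is $\Pi^0_1$-complete. No computable function of the program bounds the size of the smallest finite domain with a temporal stable model, when there is one.
\end{corollary}

The non-splittable rules in Theorem~\ref{th:undec} cannot be avoided altogether.

\begin{theorem}\label{th:split}
Let $\Pi$ range over monodic programs.
\begin{itemize}
\item[\rm(i)] For splittable $\Pi$, both the existence of a temporal stable model over some finite domain and domain independence are decidable.
\item[\rm(ii)] If $\Pi$ is splittable or normal and has a temporal stable model with $U\ne\emptyset$, then it has one over a countably infinite domain. For these programs, the existence of a temporal stable model over a countably infinite domain is decidable.
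\end{itemize}
\end{theorem}

\section{Conclusions}\label{sec:conc}

We have shown that monodic temporal programs can be reasoned about without safety and without grounding. Their stable models are the covers of an $\omega$-regular relation, and this gives a decision procedure of optimal complexity over arbitrary domains. The same correspondence shows that the finite and countable versions of the problem are undecidable, and so is domain independence. Hence no decidable notion of safety captures exactly the domain independent temporal programs, even with a single variable. For splittable monodic programs, an exact test does exist.

We have not determined whether the finite-domain problem is decidable for normal monodic programs, nor the exact complexity of the problems in Theorem~\ref{th:split}.

\newpage
\section*{Appendix. Proofs}

\begin{proofof}{Theorem~\ref{th:cover}(i)}
We use the standard translation into LTL~\cite{ACPV08,CD11}. For a quantifier-free $F$, the formula $F^*$ is defined by $A^*=A'$ on atoms and $(F\to G)^*=(F^*\to G^*)\wedge(F\to G)$, and $*$ commutes with the other operators. If primed atoms are read in $\HH$ and unprimed ones in $\TT$, then $F^*$ holds at time $i$ iff $\tuple{\HH,\TT},i\models F$. The size of $F^*$ is at most quadratic.

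\medskip\noindent\emph{Separating the variables.}
Divide the components of each rule into \emph{groups}: one for each variable, and one, possibly empty, for the ground components. Let $J$ be the set of all groups of all rules. For $j\in J$, rename its variable to $x$ and define the LTL formulas
\[
\kappa_j(x)=\bigvee\neg F\vee\bigvee G,\qquad \kappa'_j(x)=\bigvee\neg(F^*)\vee\bigvee G^*,
\]
where $F$ ranges over the body components in $j$ and $G$ over its head components. Classically, a universally quantified disjunction of formulas with disjoint variables is equivalent to the disjunction of their universal closures. So $\tuple{\HH,\TT}$ satisfies all instances of the implication of a rule at time $i$ iff the rule has groups $j$ and $j'$ such that $\kappa_j(d)$ and $\kappa'_{j'}(d)$ hold at $i$ for all $d\in D$.

A \emph{selection} is a sequence $a$ of subsets of $J$. It is \emph{sufficient} if $a(0)$ contains a group of every rule and each $a(i)$ contains a group of every rule of the form $\nec r$. Write $\TT=(g,(s_d))$ and $\HH=(h,(u_d))$. Define:
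\begin{itemize}
\item $\There(g,a,s)$: for all $i$ and $j\in a(i)$, the formulas $\kappa_j(x)$ and $\kappa_j(c)$, $c\in C$, hold at $i$. Here global atoms are read in $g$ and local atoms in $s$.
\item $\Here(g,h,b,s,u)$: $h\le g$, $u\le s$ and, for all $i$ and $j\in b(i)$, the formulas $\kappa'_j(x)$ and $\kappa'_j(c)$, $c\in C$, hold at $i$. Here unprimed atoms are read in $g,s$ and primed atoms in $h,u$.
\end{itemize}
These conditions, and sufficiency, are LTL formulas of polynomial size. Since $U\neq\emptyset$, we have:
\begin{itemize}
\item[(a)] $\TT$ is a model of $\Pi$ iff some sufficient $a$ satisfies $\There(g,a,s_d)$ for all $d\in U$.
\item[(b)] If $\TT$ is a model and $\HH\le\TT$, then $\tuple{\HH,\TT}$ is a model iff some sufficient $b$ satisfies $\Here(g,h,b,s_d,u_d)$ for all $d\in U$.
\item[(c)] $\Here(g,g,b,s,s)$ is equivalent to $\There(g,b,s)$. The latter follows from $\There(g,a,s)$ when $b\le a$.
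\end{itemize}

\noindent\emph{The covering system.}
Parameters are pairs $(g,a)$ and challenges are pairs $(h,b)$ of the same kind. Given $(g,a)$, call a trace $s$ \emph{admissible} if
\begin{itemize}
\item $a$ is sufficient and $\There(g,a,s)$ holds, and
\item there are no sufficient $b\le a$ and $u<s$ with $\Here(g,g,b,s,u)$.
\end{itemize}
Call a challenge $(h,b)$ \emph{proper} if $h\le g$, $b$ is sufficient, and either $h\neq g$ or $b\not\le a$. In $R_\Pi$, let $s$ answer $(h,b)$ iff $s$ is admissible and, in case $(h,b)$ is proper, no $u$ satisfies $\Here(g,h,b,s,u)$.

All quantifiers over words in this definition are universal, so it yields a presentation of polynomial size. The challenge $(g,a)$ is not proper, so the useful traces are exactly the admissible ones.

\medskip\noindent\emph{From stable models to covers.}
Suppose $\TT$ is stable. Let $a(i)$ be the set of all $j$ such that $\kappa_j(d)$ holds at $i$ for all $d\in D$. This is the greatest selection with $\There(g,a,s_d)$ for all $d\in U$. It is sufficient by~(a).

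If some $s_d$ were not admissible, there would be a sufficient $b\le a$ and $u<s_d$ with $\Here(g,g,b,s_d,u)$. Let $\HH$ be $\TT$ with $s_d$ replaced by $u$. By~(c), $\Here(g,g,b,s_e,s_e)$ holds for all $e\neq d$. By~(b), $\tuple{\HH,\TT}$ is a model, contradicting stability. So all the $s_d$ are admissible, and they answer every challenge that is not proper.

Suppose that no $s_d$ answers a proper challenge $(h,b)$. Choose for each $d$ some $u_d$ with $\Here(g,h,b,s_d,u_d)$. By~(b) and stability, $h=g$ and $u_d=s_d$ for all $d$. By~(c), $\There(g,b,s_d)$ holds for all $d$, and so $b\le a$. This contradicts properness. Hence the $s_d$ form a cover.

\medskip\noindent\emph{From covers to stable models.}
Suppose that the $s_d$ are admissible and form a cover for $(g,a)$. By~(a), $\TT$ is a model. Let $\tuple{\HH,\TT}$ be a model, and take $b$ as in~(b). If $(h,b)$ were proper, no $s_d$ would answer it. So $h=g$ and $b\le a$. Admissibility now gives $u_d=s_d$ for all $d$. Hence $\HH=\TT$.
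\end{proofof}

\begin{proofof}{Theorem~\ref{th:cover}(ii)}
We use saturation~\cite{EG95}. Let $\forall v\,\psi(z,k,s,v)$ be the presentation, with $\psi$ in negation normal form. Let $P_z,P_k,P_s,P_v$ be the disjoint sets of atoms that code the four words. Take a fresh atom $w$, and a fresh $\bar p$ for each $p\in P_k\cup P_v$. Obtain $\psi^+(x)$ from $\psi$ in two steps. First replace $\neg p$ by $\bar p$ for $p\in P_k\cup P_v$. Then give the argument $x$ to the atoms of $P_s\cup P_v$ and to their barred copies. The program is
\begin{align*}
&\nec(p\vee\neg p) && (p\in P_z),\\
&\nec(p(x)\vee\neg p(x)) && (p\in P_s),\\
&\nec(p\vee\bar p),\qquad w\to\nec(p\wedge\bar p) && (p\in P_k),\\
&\nec(p(x)\vee\bar p(x)),\qquad w\to\nec(p(x)\wedge\bar p(x)) && (p\in P_v),\\
&\psi^+(x)\to w,\qquad \neg w\to\bot .
\end{align*}
A model $\TT$ contains $w$ at time $0$, and hence all atoms from $P_k\cup P_v$ and their barred copies at all times. A stable model contains $w$ at no later time. The interpretations with these properties are all models, and each is determined by an arbitrary choice of $z$ and $(s_d)_{d\in D}$. It suffices to show that such a $\TT$ is stable iff $\{s_d\mid d\in D\}$ is a cover for $z$.

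Suppose it is not a cover. Then there are $k$ and words $v_d$ such that $\psi(z,k,s_d,v_d)$ is false for all $d$. Let $\HH$ agree with $\TT$ on $P_z\cup P_s$ and omit $w$. For $p\in P_k$, let it contain $p$ when $p$ is true in $k$, and $\bar p$ otherwise. Define $p(d)$ and $\bar p(d)$ from $v_d$ in the same way. Then every $\psi^+(d)$ is false in $\tuple{\HH,\TT}$, so this pair is a model with $\HH<\TT$.

Conversely, let $\tuple{\HH,\TT}$ be a model with $\HH<\TT$. The first two lines make $\HH$ agree with $\TT$ on $P_z\cup P_s$. So $w\notin H_0$, since otherwise $\HH=\TT$. Define $k$ and $v_d$ by reading the unbarred atoms in $\HH$. Whenever such an atom is false, its barred copy is in $\HH$. So if $\psi(z,k,s_d,v_d)$ were true, $\psi^+(d)$ would hold in $\tuple{\HH,\TT}$ and force $w\in H_0$. Hence no $s_d$ answers $k$.
\end{proofof}

\begin{proofof}{Theorem~\ref{th:open}}
A covering system with presentation $\forall v\,\psi$ has a cover iff the set of all traces is a cover, that is, iff
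\begin{equation}\label{f:qptl}
\exists z\,\forall k\,\exists s\,\forall v\ \psi(z,k,s,v).
\end{equation}
Hardness follows from (K2) and Theorem~\ref{th:cover}(ii). For membership, Corollary~\ref{cor:size} and (K2) decide in 3EXPSPACE whether there is a stable model with $U\ne\emptyset$. If $C\ne\emptyset$ we must also try $D=C$. The grounding over $C$ has at most exponential size, so by (K3) this takes doubly exponential space.
\end{proofof}

\begin{proofof}{Corollary~\ref{cor:query}}
(i) Write the sentence $\varphi$ using only existential quantifiers. Take an innermost subformula $\exists x\,\chi(x)$, replace it by a fresh atom $q$, and add the monodic rule $\nec(\neg\neg\chi(x)\to q)$. This rule holds in $\tuple{\HH,\TT}$ iff $q\in H_i$ whenever $\exists x\,\chi(x)$ holds in $\TT$ at $i$. So the new stable models are the old ones, with $q$ added at exactly those times. Repeat until $\varphi$ has become a ground formula $\hat\varphi$. Then add $\hat\varphi\to\bot$, which removes exactly the stable models that satisfy $\hat\varphi$. The resulting program has no stable model iff $\varphi$ holds in all stable models of $\Pi$, and Theorem~\ref{th:open} applies. Hardness is the case $\varphi=\bot$.

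(ii) By the first statement of Corollary~\ref{cor:size}, $\Pi$ is absolutely domain independent iff
\begin{itemize}
\item[(D1)] in every stable model, all anonymous elements have the trace $\emptyset^\omega$, and
\item[(D2)] $\TSM_{C\cup\{d\}}(\Pi)=\TSM_C(\Pi)$ for one anonymous element $d$.
\end{itemize}
Condition (D2) is decidable by (K3) and (K1). By Theorem~\ref{th:cover}(i), (D1) fails iff some parameter of $R_\Pi$ has both a cover and a useful trace other than $\emptyset^\omega$. This is decidable by (K1).
\end{proofof}

\begin{proofof}{Proposition~\ref{prop:sharp}}
Take a deterministic two-counter machine started with both counters at zero, and use its instruction labels as atoms. Include the initial label as a fact, the constraint $\nec(\ell\to\bot)$ for the halting label $\ell$, and for $j=1,2$ the rules
\[
\nec(\mathit{In}_j(x)\to \mathit{pos}_j),\qquad \nec(\mathit{In}_j(x)\wedge\neg \mathit{Del}_j(x)\to\Next \mathit{In}_j(x)).
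\]
For an instruction ``$\ell$: increment counter $j$ and go to $\ell'$'' include
\[
\nec(\ell\to\Next\ell'),\quad \nec(\ell\wedge\Sel(x)\to\Next \mathit{In}_j(x)),\quad \nec(\ell\wedge\Sel(x)\wedge \mathit{In}_j(x)\to\bot).
\]
For ``$\ell$: if counter $j$ is zero go to $\ell'$, else decrement it and go to $\ell''$'' include
\begin{gather*}
\nec(\ell\wedge\neg \mathit{pos}_j\to\Next\ell'),\qquad \nec(\ell\wedge \mathit{pos}_j\to\Next\ell''),\\
\nec(\ell\wedge\Sel(x)\to \mathit{Del}_j(x)),\qquad \nec(\ell\wedge \mathit{pos}_j\wedge\Sel(x)\wedge\neg \mathit{In}_j(x)\to\bot).
\end{gather*}
In cases (a) and (b), also include $\nec(\Sel(x)\vee\neg\Sel(x))$, $\nec(\Sel(x)\to \mathit{ok})$ and $\nec(\neg \mathit{ok}\to\bot)$.

Let $E_i$ be the extent of $\Sel$ at time $i$ in a stable model. It is non-empty in all three cases. In case~(a) it is a singleton. It is also a singleton in case~(c): otherwise one element could be removed from it in $\HH$, as $\Sel$ occurs elsewhere only in positive bodies. In case~(b), any two sets $E_i$ are equal or disjoint.

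Once the $E_i$ are fixed, the remaining rules other than constraints are stratified along time, and determine all other atoms. By induction on time, the extent of $\mathit{In}_j$ is a union of $c_j$ distinct sets $E_i$, where $c_j$ is the current value of counter $j$, and the only true label is the current one. Indeed, the constraints make an increment select a set outside $\mathit{In}_j$ and a decrement select one inside it. So a stable model exists only if the machine does not halt. Conversely, if it does not halt, suitable singletons $E_i$ can be chosen in an infinite domain, and they determine a stable model.
\end{proofof}

\begin{proofof}{Theorem~\ref{th:compact}}
Let $X=\{s_1,s_2,\dots\}$, with repetitions allowed, and suppose the conclusion fails. Then for each $n$ there is a challenge $k^n$ such that
\begin{equation}\label{f:miss}
(z,k^n,s)\notin R\quad\text{whenever } s\approx s_m \text{ for some } m\le n .
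\end{equation}
We splice the $k^n$ into one challenge that no $s_m$ answers.

Take a morphism $\mu$ for $R$ as in (K1). For $i<j$, let $\mu(k,s,i,j)$ be the image of the factor of $(z,k,s)$ at the positions $[i,j)$. For $i\ge1$, put
\[
P(k,i)=\{\mu(k,s,0,i)\mid s\in S^\omega\}.
\]
By the pigeonhole principle and Ramsey's theorem, we can successively choose infinite sets $I_1\supseteq I_2\supseteq\cdots$ of positive integers such that:
\begin{itemize}
\item $P(k^n,i)$ has the same value $P^n$ for all $i\in I_n$;
\item for each $m\le n$, $\mu(k^n,s_m,i,j)$ has the same value $e^n_m$ for all $i<j$ in $I_n$.
\end{itemize}
The semigroup is finite. So a diagonal argument gives $n_1<n_2<\cdots$, a set $P$ and elements $e_1,e_2,\dots$ with $P^{n_t}=P$ and $e^{n_t}_m=e_m$ for all $m\le t$. Since $n_t\ge t$, passing to this subsequence preserves~\eqref{f:miss}. We may therefore assume that $P^n=P$ and $e^n_m=e_m$ for all $m\le n$.

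Choose $i_1<i_2<\cdots$ with $i_n\in I_n$. Note that $i_{n'}\in I_n$ for all $n'\ge n$. Let $k$ agree with $k^1$ on $[0,i_1)$ and with $k^n$ on $[i_n,i_{n+1})$ for each $n\geq 1$.

We claim that $P(k,i_n)=P$ for all $n$. This is clear for $n=1$. For the inductive step, let $Y=\{\mu(k^n,s,i_n,i_{n+1})\mid s\in S^\omega\}$. The parts of a trace before and after $i_n$ can be chosen independently, so
\[
P(k,i_{n+1})=P(k,i_n)\cdot Y=P(k^n,i_n)\cdot Y=P(k^n,i_{n+1})=P .
\]

Now fix $m$ and cut $(z,k,s_m)$ at $i_m,i_{m+1},\dots$. The images of the factors are $p,e_m,e_m,\dots$ for some $p\in P(k,i_m)=P=P(k^m,i_m)$. Choose a trace $s$ with $\mu(k^m,s,0,i_m)=p$ that agrees with $s_m$ from $i_m$ on. All the cutting points lie in $I_m$, so cutting $(z,k^m,s)$ at them also gives $p,e_m,e_m,\dots$. By~\eqref{f:miss}, $(z,k^m,s)\notin R$, and hence $(z,k,s_m)\notin R$. This holds for every $m$, contradicting the assumption that $X$ is a cover.
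\end{proofof}

\begin{proofof}{Corollary~\ref{cor:periodic}}
Each $\approx$-class is countable. By Corollary~\ref{cor:size} and Theorem~\ref{th:compact}, $\Pi$ has a stable model over a countably infinite domain iff, for some $n$, some tuple $(z,s_1,\dots,s_n)$ satisfies
\[
\forall k\,\exists s\ \Big((z,k,s)\in R_\Pi\ \wedge\ \bigvee_{m\le n}s\approx s_m\Big).
\]
For each $n$ this relation is effectively $\omega$-regular. Its non-emptiness is decidable by (K1), which gives recursive enumerability. If it is non-empty, it contains an ultimately periodic tuple. The useful traces in the $\approx$-classes of $s_1,\dots,s_n$ then form a countable cover, and they share an eventual period with $z$. Map the anonymous elements onto this cover and apply Theorem~\ref{th:cover}(i).
\end{proofof}

For Theorem~\ref{th:undec} we first construct a covering system $R_M$. We may assume that $M$ has one tape, infinite to the right, and never moves off its left end. Let $\Gamma$ be its tape alphabet, $Q_M$ its set of states, and $\Delta=\Gamma\cup(Q_M\times\Gamma)$. A \emph{configuration} is a word in $\Gamma^*(Q_M\times\Gamma)\Gamma^*$. Write $u\vdash v$ if $u$ and $v$ are configurations of the same length and $M$ goes from $u$ to $v$ in one step. Halting configurations have no successor. A word $u$ is \emph{legal} if it is a halting configuration or $u\vdash v$ for some $v$. Let $\init_n$ be the initial configuration of length $n$ on the empty tape. Then $M$ halts iff, for some $n$, a halting configuration is $\vdash$-reachable from $\init_n$.

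The alphabets are $Z=\{0,1\}$, $K=\Delta\times\{0,1\}$ and $S=\Delta\cup\{\star\}$. A parameter $z$ cuts time into \emph{blocks}, each ending at a letter $1$. Positions after the last $1$, if there are any, belong to no block. A letter of $K$ is \emph{marked} if its second coordinate is $1$. A block is \emph{marked} if the challenge has a marked letter in it. A trace is \emph{special} if its first letter is $\star$, and \emph{ordinary} otherwise. Put $\iota(s)=1$ for special traces and $\iota(s)=0$ for ordinary ones.

Consider a block of length $n$ in which the challenge shows $v\in\Delta^n$ and the trace $s$ shows $u\in S^n$. The \emph{flip} of $s$ in this block is the following element of $\mathbb F_2$, where brackets denote truth values:
\[
f_s(v)=\begin{cases}
[v=\init_n] & \text{if $s$ is special},\\
[v=u]+[u\vdash v] & \text{if $s$ is ordinary and $u$ is legal},\\
0 & \text{otherwise}.
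\end{cases}
\]
If $v$ consists of blanks, it is not a configuration and all flips are $0$. We then say that the challenge \emph{passes}.

Each trace carries a \emph{bit}, initially $\iota(s)$. At the end of each block, the flip is added to the bit. If the block is marked, the trace \emph{scores} when the resulting bit is $1$, and in either case the bit is then reset to $\iota(s)$. We define
\[
(z,k,s)\in R_M\quad\text{iff}\quad k\text{ has finitely many marked letters, or $s$ scores infinitely often.}
\]
Legality and the conditions $v=\init_n$, $v=u$ and $u\vdash v$ can be checked by finite automata that read $u$ and $v$ synchronously. So we can compute a complete deterministic automaton $(Q,q_0,\delta,F)$ over $Z\times K\times S$ that is in $F$ exactly when the trace has just scored. In particular, $R_M$ is a covering system.

\begin{lemma}\label{lem:parity}
If $M$ halts, then $R_M$ has a finite cover. Otherwise it has no finite or countable cover.
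\end{lemma}

\begin{proof}
Suppose that $\init_n=u_0\vdash u_1\vdash\dots\vdash u_m$, with $u_m$ halting. Let all blocks have length $n$, and let $X=\{\star^\omega,u_0^\omega,\dots,u_m^\omega\}$. These traces are distinct, because $M$ is deterministic and halts. Whatever word $v$ the challenge shows in a block, their flips add up to
\[
[v=u_0]+\sum_{j=0}^{m}[v=u_j]+\sum_{j=0}^{m-1}[v=u_{j+1}]=0 .
\]
Their bits add up to $1$ initially and after each reset, and hence always. So some trace scores in every marked block. If the challenge has infinitely many marked letters, there are infinitely many marked blocks, and some member of the finite set $X$ scores infinitely often. Thus $X$ is a cover.

Now suppose that $M$ does not halt. Let $N_n$ be the set of configurations of length $n$ from which no halting configuration is $\vdash$-reachable. For every trace $s$ and every block of length $n$,
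\begin{equation}\label{f:sum}
\sum_{v\in N_n}f_s(v)=\iota(s).
\end{equation}
For special $s$, this holds because $\init_n\in N_n$. Let $s$ be ordinary and show $u$. If $u$ is illegal or halting, every term is $0$. If $u\vdash u'$, the sum is $[u\in N_n]+[u'\in N_n]$, which is $0$ by determinism.

Fix any $z$ and any $X=\{s_1,s_2,\dots\}$, with repetitions allowed. If $z$ has finitely many blocks, no trace answers a challenge with infinitely many marked letters. So assume that it has infinitely many. We build a challenge in stages. Stage $m$ occupies finitely many consecutive blocks, of which only the last is marked. Thus every stage starts with each bit equal to $\iota(s)$.

Consider stage $m$, and put $\bar\iota=(\iota(s_1),\dots,\iota(s_m))$. To each block $\beta$, of length $n$ say, associate the set
\[
V_\beta=\{(f_{s_1}(v),\dots,f_{s_m}(v))\mid v\in\Delta^n\}\subseteq\mathbb F_2^m ,
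\]
where the flips are those in $\beta$. By~\eqref{f:sum}, $\bar\iota$ lies in the span of every $V_\beta$. As $\mathbb F_2^m$ is finite, some set $V$ equals $V_\beta$ for infinitely many $\beta$. Write $\bar\iota=y_1+\dots+y_t$ with all $y_j\in V$. Choose $t$ distinct blocks with $V_\beta=V$ that lie beyond the previous stages, and in the $j$-th of them show a word that produces $y_j$. Pass in the other blocks of the stage, and end it with one further block, which is marked and in which we pass.

At the end of the stage, before the reset, the bits of $s_1,\dots,s_m$ are $\bar\iota+\bar\iota=0$. So none of these traces scores in stage $m$. The resulting challenge has infinitely many marked letters, and each $s_j$ scores at most $j-1$ times. Hence $X$ is not a cover.
\end{proof}

\begin{proofof}{Theorem~\ref{th:undec}}
We use propositional atoms $w$, $\mathit{par}_\zeta$ for $\zeta\in Z$, and $\mathit{ch}_\gamma$ for $\gamma\in K$. We use unary predicates $\mathit{Tr}_\sigma$ for $\sigma\in S$, and $\mathit{St}_q$ for $q\in Q$. The program $\Pi_M$ has the splittable rules
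\begin{gather}
\nec\bigvee_{\zeta}\mathit{par}_\zeta,\qquad \nec\bigvee_{\gamma}\mathit{ch}_\gamma,\qquad \nec\bigvee_{\sigma}\mathit{Tr}_\sigma(x), \label{f:guess}\\
\mathit{St}_{q_0}(x),\qquad \nec\big(\mathit{St}_q(x)\wedge \mathit{par}_\zeta\wedge \mathit{ch}_\gamma\wedge \mathit{Tr}_\sigma(x)\to\Next \mathit{St}_{\delta(q,\zeta,\gamma,\sigma)}(x)\big), \label{f:run}\\
\nec(w\to\Next w),\qquad \nec(w\to \mathit{ch}_\gamma),\qquad \neg w\to\bot, \label{f:sat}
\end{gather}
for all $q,\zeta,\gamma,\sigma$, and the two further rules
\begin{equation}\label{f:fair}
\nec\pos\bigvee_{\gamma\text{ marked}}\mathit{ch}_\gamma,\qquad\qquad \Big(\nec\pos\bigvee_{q\in F}\mathit{St}_q(x)\Big)\to w .
\end{equation}
By Lemma~\ref{lem:parity}, it suffices to show that $\Pi_M$ has a stable model over $D$ iff $R_M$ has a cover of cardinality at most $|D|$.

Apart from the constraint $\neg w\to\bot$, all bodies and heads are implication-free. So if $\TT$ is a model and $\HH\le\TT$, then $\tuple{\HH,\TT}$ is a model iff $\HH$ satisfies, in LTL, all the rules other than that constraint.

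Given $z$ and $\bar s=(s_d)_{d\in D}$, let $\TT(z,\bar s)$ contain
\begin{itemize}
\item the $\mathit{par}$-atoms and $\mathit{Tr}$-atoms that spell out $z$ and the $s_d$,
\item $w$ and all the $\mathit{ch}$-atoms, at all times, and
\item the least set of $\mathit{St}$-atoms that satisfies~\eqref{f:run}.
\end{itemize}
This is a model. By \eqref{f:guess}--\eqref{f:sat}, every model $\TT$ includes some $\TT(z,\bar s)$, and then $\tuple{\TT(z,\bar s),\TT}$ is a model. So every stable model has the form $\TT=\TT(z,\bar s)$. We show that such a $\TT$ is stable iff $\{s_d\mid d\in D\}$ is a cover for $z$.

Suppose that no $s_d$ answers the challenge $k$. Then $k$ has infinitely many marked letters, and the run of the automaton on each $(z,k,s_d)$ visits $F$ finitely often. Let $\HH$ spell out exactly $z$, $k$, the $s_d$ and these runs, and omit $w$. Then $\HH<\TT$ and $\tuple{\HH,\TT}$ is a model.

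Conversely, let $\tuple{\HH,\TT}$ be a model with $\HH<\TT$. By~\eqref{f:guess}, $\HH$ has the same $\mathit{par}$-atoms and $\mathit{Tr}$-atoms as $\TT$. If $w\in H_0$, then \eqref{f:sat} and \eqref{f:run} give $\HH=\TT$. So $w\notin H_0$. At each time choose a letter $\gamma$ with $\mathit{ch}_\gamma$ in $\HH$, taking a marked one whenever possible. By the first rule in~\eqref{f:fair}, the resulting challenge $k$ has infinitely many marked letters. By~\eqref{f:run}, $\HH$ contains the run on $(z,k,s_d)$ for every $d$. By the second rule in~\eqref{f:fair}, none of these runs visits $F$ infinitely often. So no $s_d$ answers $k$.
\end{proofof}

\begin{proofof}{Corollary~\ref{cor:complete}}
For each finite $D$, both $\TSM_D(\Pi)\neq\emptyset$ and $\TSM_D(\Pi)=\TSM_C(\Pi)$ are decidable, by (K3) and (K1). Together with Corollary~\ref{cor:periodic}, this gives the three upper bounds. Theorem~\ref{th:undec} gives $\Sigma^0_1$-hardness of the two existence problems. A computable bound on the size of the domain would make the finite one decidable.

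For domain independence, consider $\Pi_M$ in a language with one constant. If $M$ does not halt, all the sets $\TSM_D(\Pi_M)$ with $D$ finite are empty, so $\Pi_M$ is domain independent. If $M$ halts, there is a stable model over a finite domain with an anonymous element $d$. It contains some atom $\mathit{Tr}_\sigma(d)$, so it is not in $\TSM_C(\Pi_M)$.
\end{proofof}

The next lemma combines the splitting argument of~\cite{ACPV11} with the fact that a monodic program cannot count objects. In it, global atoms are treated as propositions and local atoms as unary predicates.

\begin{lemma}\label{lem:split}
From a splittable monodic program $\Pi$ one can compute a one-variable, equality-free sentence $\theta$ of first-order LTL such that, for $U\neq\emptyset$, the interpretation $(g,(s_d)_{d\in U})$ is stable iff it satisfies $\theta$ with quantifiers ranging over $U$. Every quantified subformula of $\theta$ has the form $\exists x\,\tau(x)$ with $\tau$ quantifier-free.
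\end{lemma}

\begin{proof}
Give \emph{level} $0$ to the instances of rules~\eqref{f:s0}, and level $i+1$ to the instances of~\eqref{f:s1} and~\eqref{f:s2} applied at time $i$. An instance of level $i$ has its head at time $i$, and its body refers only to times $i-1$ and $i$. An \emph{$i$-witness} for $\TT$ is an $\HH<\TT$ that differs from $\TT$ only at time $i$ and is such that $\tuple{\HH,\TT}$ satisfies the instances of level $i$.

A model $\TT$ is stable iff it has no $i$-witness for any $i$. Indeed, if $\tuple{\HH,\TT}$ is a model with $\HH<\TT$, take the first time $i$ at which they differ and reset $\HH$ to $\TT$ after $i$. This gives an $i$-witness. Conversely, an $i$-witness satisfies the instances of lower level, which do not refer to time $i$. It also satisfies those of higher level: a true body is true in $\TT$ by persistence, and the head is read at a time where $\HH$ and $\TT$ agree.

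So $\TT$ is stable iff, for every $i$, it has the following property $(*_i)$: it satisfies the instances of level $i$ and has no $i$-witness. Let the \emph{type} of $d\in U$ at $i$ be $(s_d(i-1),s_d(i))$, or $s_d(0)$ if $i=0$. Property $(*_i)$ depends only on the corresponding letters of $g$ and on the family of types.

We claim that only the set of types matters. Let $U'\subseteq U$ contain one representative of each type that occurs. All choices of $U'$ are isomorphic as far as level $i$ is concerned. Since atoms have at most one variable and there is no equality, replacing each element by its representative preserves the truth of an instance. So $\TT$ satisfies the instances of level $i$ iff its restriction to $C\cup U'$ does. For the same reason, an $i$-witness over $U'$ extends to one over $U$ by letting each element copy its representative at time $i$. Conversely, an $i$-witness over $U$ restricts to one over $U'$, provided that $U'$ is chosen to contain an element on which it differs from $\TT$, if there is such an element. This proves the claim.

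There are finitely many sets of types, and $(*_i)$ can be tested for each by exhaustive search over $U'$. Each type is described by a conjunction $\tau(x)$ of literals and $\Next$-literals. So $(*_i)$ is expressed by a computable Boolean combination of global atoms, global atoms preceded by $\Next$, and sentences $\exists x\,\tau(x)$. It is evaluated at time $0$ if $i=0$, and at time $i-1$ otherwise. We obtain a formula $\theta_0$ for $i=0$, a formula $\theta_1$ for $i=1$, and a single formula $\theta_2$ for all $i\ge2$. Put $\theta=\theta_0\wedge\theta_1\wedge\Next\nec\theta_2$.
\end{proof}

\begin{proofof}{Theorem~\ref{th:split}}
(i) Take $\theta$ from Lemma~\ref{lem:split}. There is a stable model over a finite domain iff $\theta$ has a finite model, or $C\ne\emptyset$ and $\TSM_C(\Pi)\neq\emptyset$. As in the proof of Corollary~\ref{cor:query}(ii), $\Pi$ is domain independent iff (D2) holds and (D1) holds for finite $U$. The latter says that $\theta\wedge\exists x\,\pos\bigvee_A A(x)$ has no finite model, where $A$ ranges over the local atoms. All these conditions are decidable by (K1), (K3) and (K4).

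(ii) Let $\TT$ be stable with $U\ne\emptyset$. We find a non-empty, finite or countable $U_0\subseteq U$ such that the restriction $\TT_0$ of $\TT$ to $C\cup U_0$ is stable. Corollary~\ref{cor:size} then gives a stable model over a countably infinite domain. It follows that such a model exists iff~\eqref{f:qptl} holds for $R_\Pi$, which is decidable.

If $\Pi$ is splittable, let $U_0$ contain an arbitrary element and, for each time and each subformula $\exists x\,\tau(x)$ of $\theta$ true at that time, one witness. Then $\TT_0$ satisfies $\theta$.

Let $\Pi$ be normal. By a \emph{fact} we mean a ground atom at a given time, and by an \emph{instance} a ground instance of a rule at a time where that rule applies. For fixed $\TT$, the truth of a body in $\tuple{\HH,\TT}$ is monotone in $\HH$. Start from the empty interpretation $\HH^0$. Obtain $\HH^{\alpha+1}$ from $\HH^\alpha$ by adding the heads of the instances whose bodies hold in $\tuple{\HH^\alpha,\TT}$, and take unions at limit ordinals. By persistence, no constraint is ever triggered and $\HH^\alpha\le\TT$. The final value of this sequence forms a model together with $\TT$, so it equals $\TT$.

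For each fact of $\TT$, fix an instance that adds it at the first stage where it appears. Each instance mentions finitely many elements, and a countable set of elements carries countably many facts. So there is a non-empty, finite or countable $U_0$ such that the instance fixed for any fact over $C\cup U_0$ is itself over $C\cup U_0$. The restriction $\TT_0$ is a model, since the rules are universal.

Let $\tuple{\HH,\TT_0}$ be a model. We show by induction on $\alpha$ that every fact of $\HH^\alpha$ over $C\cup U_0$ is in $\HH$. Limit stages are immediate. If such a fact first appears in $\HH^{\alpha+1}$, the body of its instance holds in $\tuple{\HH^\alpha,\TT}$ and refers only to atoms over $C\cup U_0$. By the induction hypothesis and monotonicity, that body holds in $\tuple{\HH,\TT_0}$. So the fact is in $\HH$. Hence $\HH=\TT_0$, and $\TT_0$ is stable.
\end{proofof}

\end{document}
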